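# A short proof of the advantage of conditional moral assessment under public information

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity sustains cooperation by directing help to people with a good image. Under the Staying norm, a donor who meets a bad recipient is not assessed. Sasaki, Okada and Nakai showed that, for small assessment errors, this norm lets discriminators displace defectors from a lower initial frequency than Scoring, Simple-standing, Stern-judging or Shunning does. Here we give a short, self-contained proof in their model, which has an infinite population, stationary public images and replicator dynamics. One payoff identity replaces the separate calculations for the five norms. One monotonicity argument gives bistability under all of them except Scoring, whenever the invasion threshold is below one. The same argument shows that, if its threshold is below one, Staying gives discriminators the largest basin of attraction of the five norms, measured by area in the whole state space.

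## Introduction

Why should anyone pay to help a stranger? Indirect reciprocity answers that helping earns a good image, which third parties reward<sup>1</sup>. Whether this works depends on the social norm that assigns images, and especially on how it treats a donor who meets a bad recipient. Scoring, Simple-standing, Stern-judging and Shunning give the four possible sets of verdicts on such a donor (Table 1). Sasaki, Okada and Nakai<sup>2</sup> studied a fifth option, Staying, which gives no verdict and preserves the donor's image. They determined the competition among cooperators, defectors and discriminators under each norm, and found that only under Staying does the invasion threshold vanish with the assessment error.

Their proof sets up three image equations for each of the five norms and substitutes each system into the payoffs. The global dynamics are then inferred from the decline of cooperators and the flow on the remaining edge.

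Related work supplies parts of a more uniform picture. Ohtsuki and Iwasa<sup>3</sup> analyzed the global dynamics for second-order norms, whose verdict depends only on the donor's action and the recipient's image. Kessinger, Tarnita and Plotkin<sup>4</sup> expressed the stability condition for the four classical norms through common assessment probabilities. The line of equilibria under Scoring is also well known<sup>5,6</sup>. Closest to our approach, Glynatsi, Hilbe and Murase<sup>7</sup> characterized the stability of homogeneous populations by the long-term value of a good image. They, and Kim and Murase<sup>8</sup>, observed that an image is worth more when it lasts longer.

We apply this observation to mixed populations, where it takes only one balance equation. The norms are then handled together, and no image frequency under a classical norm has to be substituted into a payoff.

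## Results

We use the model of ref. 2. A donor can give a recipient a benefit $b$ at cost $c$, with $b>c>0$. Intended help fails with probability $e_1\in[0,1)$. A verdict is reversed with probability $e_2$, where $0<e_2<1/2$ unless stated otherwise. Put $\lambda=(1-e_1)(1-2e_2)$.

Cooperators (X) always intend to help, defectors (Y) never do, and discriminators (Z) intend to help only good recipients. Their frequencies $x,y,z$ follow the replicator dynamics, with images public and stationary. The letters X, Y, Z also denote the vertices of the state simplex. For Staying, define

$$z_R=\frac{e_2c}{\lambda(b-c)}, \tag{1}$$

and for the four classical norms define

$$z_R=\frac{c}{\lambda b}>\frac cb. \tag{2}$$

When $z_R<1$, let R be the state $(0,1-z_R,z_R)$. The following statements are proved in Methods.

**(i) Invasion threshold.** Under each of the five norms, $dz/dt$ has the sign of $z-z_R$ in the interior of edge YZ. Under the other twelve second-order norms, defectors always earn more than discriminators. Thus no second-order norm lets a fraction of discriminators below $c/b$ spread among defectors.

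**(ii) Bistability.** Under Staying, Simple-standing, Stern-judging and Shunning, discriminators always earn more than cooperators. The only equilibria are the vertices and, if $z_R<1$, the point R. In that case Y and Z are evolutionarily and asymptotically stable, and R is a saddle. Apart from X, R and a single orbit tending to R, every orbit then converges to Y or Z.

**(iii) Scoring.** If $z_R<1$, the equilibria other than the vertices form the segment $z=z_R$. It joins R to a point Q that attracts along edge XZ. The vertex Z is a saddle, and Y is the only asymptotically stable equilibrium.

**(iv) Advantage of Staying.** Threshold (1) is below threshold (2) exactly when $e_2<1-c/b$. Whenever threshold (1) is below one, the basin of Z is strictly larger under Staying than under each classical norm, both in length on edge YZ and in area in the simplex.

**(v) Small assessment errors.** For any $b>c$, threshold (1) decreases to zero as $e_2$ does. Moreover, if $e_1>0$, any given initial state with $z>0$ converges to Z under Staying for all sufficiently small $e_2\ge0$. For $e_1>0$ and $e_2=0$, the vertex Z is stable and attracts every state with $z>0$.

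## Discussion

The proof gives the two thresholds a common meaning. If a donor is assessed with probability $a$, a verdict lasts $1/a$ rounds on average. Helping a good recipient therefore pays exactly when $\lambda bz/a>c$. The classical norms have $a=1$, so they share one threshold. Under Staying, $a$ is the fraction of good players. Among defectors this fraction is small, so a good image lasts long enough to repay its cost even when few players reward it.

The valuation of an image by its duration comes from earlier work<sup>7,8</sup>. Ratio coordinates and the use of eventual monotonicity in planar systems are standard as well<sup>9</sup>. Our contribution is to combine them so that two equations, (6) and (7) below, carry the whole analysis. This also supplies two steps that ref. 2 infers from the boundary dynamics: the convergence of every interior orbit in (ii), and the comparison of the two-dimensional basins in (iv).

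Three informal remarks in ref. 2 need qualification. First, Scoring is bistable only along edge YZ. The drift along its segment of equilibria requires random perturbations, which are not part of the replicator equation. Second, defectors need not dominate cooperators: under Staying, their payoff advantage has the sign of $c-\lambda bz$. We do not use such dominance. Third, global stability at $e_2=0$ needs both restrictions in (v). The edge $z=0$ is invariant, and if $e_1=e_2=0$, edge XZ consists of equilibria.

## Methods

**Giving game and evolutionary dynamics.** Describe a strategy $S$ by its intentions $(p,q)$ to help a good and a bad recipient, so that X $=(1,1)$, Z $=(1,0)$ and Y $=(0,0)$. Let $g_S$ be the fraction of $S$-players with a good image, and let $g=xg_X+yg_Y+zg_Z$. The payoffs are

$$P_S=b(x+zg_S)-c\,[\,pg+q(1-g)\,], \tag{3}$$

where a common factor $1-e_1$ has been absorbed into the unit of time. Each frequency grows at the per capita rate $P_S-\bar P$, with $\bar P$ the mean payoff. A state is thus an equilibrium exactly when all strategies present earn the same.

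**Image dynamics.** Let $a$ be the probability that a donor is assessed. Let $d_I$ be the probability that refusing a recipient of image $I\in\{G,B\}$ produces a good verdict. Intending to help changes this probability by $\lambda s_I$. Here $s_I=1$ if the norm approves only of helping, $s_I=-1$ if it approves only of refusing, and $s_I=0$ otherwise. At stationarity, good images are overwritten as often as they are issued:

$$a\,g_S=g\,(d_G+\lambda s_Gp)+(1-g)(d_B+\lambda s_Bq). \tag{4}$$

Staying has $a=g$, $d_G=e_2$, $s_G=1$ and $d_B=s_B=0$. Hence

$$g_S=e_2+\lambda p,\qquad a=g=e_2+\lambda(x+z). \tag{5}$$

As in ref. 2, we discard the frozen solution in which everyone is bad, and we use (5) also at $e_2=0$.

A second-order norm has $a=1$. Averaging (4) over the population gives $g=Ag+B(1-g)$, where $A,B\in[e_2,1-e_2]$ are linear in the state. So under every norm, $g$ is a well-defined smooth function of the state with values in $[e_2,1-e_2]$.

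**Payoff identity.** Substituting (4) into (3) gives, for all norms at once,

$$P_S-P_Y=p\,\underbrace{g\left(s_G\frac{\lambda bz}{a}-c\right)}_{P_Z-P_Y}+q\,\underbrace{(1-g)\left(s_B\frac{\lambda bz}{a}-c\right)}_{P_X-P_Z}. \tag{6}$$

On edge YZ we have $dz/dt=z(1-z)(P_Z-P_Y)$. The five norms of Table 1 have $s_G=1$, so the sign is that of $\lambda bz-ca$. Setting $a=e_2+\lambda z$ gives threshold (1), and setting $a=1$ gives threshold (2). The other twelve second-order norms have $s_G\le0$, so $P_Z<P_Y$. This proves (i).

Scoring has $s_G=s_B=a=1$. By (6), $P_X>P_Z>P_Y$ for $z>z_R$, the order is reversed for $z<z_R$, and all three payoffs agree for $z=z_R$. This identifies the equilibria and the flow toward Q. The eigenvalues at a vertex are the payoff advantages of the two absent strategies, so X is a source, Y a sink and Z a saddle. The remaining equilibria are not isolated, and hence not asymptotically stable. This proves (iii).

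**Global dynamics.** The four norms in (ii) have $s_B\le0$, so (6) gives $P_X-P_Z\le-c(1-g)<0$. On the edge $z=0$ we have $P_X-P_Y=-c$, and every state except X tends to Y. For $z>0$, put $u=x/z$, $v=y/z$ and $h=a/z$. Then

$$\frac{du}{dt}=u\,(P_X-P_Z),\qquad \frac{dv}{dt}=vg\left(c-\frac{\lambda b}{h}\right). \tag{7}$$

Here $h=1+u+v$ for a classical norm, and $h=e_2(1+u+v)+\lambda(1+u)$ for Staying. In both cases $h$ is increasing in $u$ and $v$.

Since $du/dt\le-ce_2u$, the ratio $u$ decreases to zero. Together with (i), this gives the list of equilibria.

Now consider the region $T=\{h<\lambda b/c\}$. Inside $T$ neither $u$ nor $v$ increases, so $h$ does not increase, and an orbit that enters $T$ stays there. Outside $T$, $v$ does not decrease. Hence $v$ is eventually monotone and has a limit in $[0,\infty]$. Every orbit with $z>0$ therefore converges to a point of edge YZ. That point must be an equilibrium, so it is Y, R or Z. If the orbit enters $T$, its limit also lies in $T$ and must be Z.

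Suppose that $z_R<1$. By (6), the resident strategy at Y or Z earns strictly more than both others, at the vertex and hence nearby. This gives evolutionary and asymptotic stability. At R the Jacobian of (7) is triangular, with diagonal entries

$$P_X-P_Z<0\qquad\text{and}\qquad \frac{vg\lambda b}{h^2}\frac{\partial h}{\partial v}>0.$$

So R is a hyperbolic saddle whose unstable direction lies along the edge. By the stable manifold theorem<sup>10</sup>, exactly two nonconstant orbits of a smooth planar vector field tend to such a saddle, arriving from opposite sides along the stable direction. That direction is transverse to the edge, so exactly one of them lies in the simplex. This proves (ii).

**Comparison of basins.** The ratio of (1) to (2) is $e_2b/(b-c)$, which gives the first claim of (iv). Now let $z_R$ denote threshold (1), assume $z_R<1$, and put $r=c/b$. Then $e_2c<\lambda(b-c)\le(1-e_2)(b-c)$, so $e_2<1-r$. The claim about lengths follows from (i).

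We measure areas as fractions of the simplex. The equation for $v$ in (7) holds under all four classical norms. It shows that a positive $v$ exceeding $\lambda/r-1$ increases forever. Apart from edge XZ, the basin of Z therefore lies in $\{y/z\le\lambda/r-1\}$, which has area $\max(0,\,1-r/\lambda)$.

Under Staying the basin contains $T$, which by (5) is the triangle $x/(1-r)+y<1-z_R$. Its area is positive and equals

$$(1-r)(1-z_R)^2>(1-r)(1-2z_R)=1-\frac{r(\lambda+2e_2)}{\lambda}\ge1-\frac r\lambda,$$

because $\lambda+2e_2\le1$. This proves (iv).

**Small assessment errors.** Threshold (1) is a constant multiple of $e_2/(1-2e_2)$, which gives the first claim of (v). Fix $e_1>0$ and an initial state with $z>0$. For every $e_2\in[0,1/2)$, equation (5) gives $1-g\ge1-e_2-\lambda\ge e_1/2$. Hence, by (7),

$$u(t)\le u(0)\exp(-ce_1t/2),\qquad v(t)\le v(0)\exp(ct).$$

Choose $t$ so that the first bound is below $b/c-1$. At that time,

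$$\frac h\lambda=1+u+\frac{e_2}{\lambda}(1+u+v)<\frac bc$$

for all sufficiently small $e_2\ge0$. The orbit has then entered $T$, and since $u\to0$, it converges to Z as before. Finally, at $e_2=0$ the payoff advantages of the resident at Z are $P_Z-P_X=ce_1>0$ and $P_Z-P_Y=\lambda(b-c)>0$, so Z is stable. This proves (v). ∎

## Tables

**Table 1. The five norms and their parameters in equation (4).**

| Norm | Helping the bad | Refusing the bad | $a$ | $d_B$ | $s_B$ |
|---|---|---|---|---|---|
| Staying | no verdict | no verdict | $g$ | $0$ | $0$ |
| Scoring | good | bad | $1$ | $e_2$ | $1$ |
| Simple-standing | good | good | $1$ | $1-e_2$ | $0$ |
| Stern-judging | bad | good | $1$ | $1-e_2$ | $-1$ |
| Shunning | bad | bad | $1$ | $e_2$ | $0$ |

All five norms judge helping a good recipient as good and refusing one as bad, so $d_G=e_2$ and $s_G=1$.
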